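# Off-Policy Evaluation in Markov Decision Processes without Assuming Target Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for off-policy evaluation of long-run average rewards typically assume that the target policy mixes quickly, although that policy has never been run. Mehrabi and Wager showed that geometric mixing, together with policy overlap, implies weak distributional overlap. We ask about the converse: how much mixing does overlap imply, and what can be estimated from overlap alone? Suppose that only the behavior policy is known to mix, and that weak overlap holds with exponent $\delta$ in the usual direction and $\kappa$ in the reverse direction. We show that the target policy then mixes polynomially, with sharp exponent $\delta\kappa/(1+\delta+\kappa)$. For a trajectory of length $T$ from a process with effectively $N$ possible transitions, the minimax mean-squared error is
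$$\frac1T+\Big(\frac NT\Big)^{2\nu},\qquad \nu=\Big(\frac{\delta}{1+\delta}\Big)^2\frac{\kappa}{1+\kappa},$$
up to a factor $(\log N)^2$, for $N$ between order $\log T$ and $T/\mathrm{polylog}(T)$. A truncated plug-in estimator attains this rate with no conditions on nuisance estimates. When $\nu>1/2$ and $N$ is not too large, it is asymptotically normal with the efficient variance. Even under perfect reverse overlap, the threshold for $1/\sqrt T$ convergence is $\delta=1+\sqrt2$, rather than the threshold $\delta=1$ obtained under geometric target mixing.

## 1 Introduction

Experiments on queues, online platforms and mobile health interventions often produce one long trajectory under a randomized behavior policy. The analyst then wants the average reward that a different target policy would earn in the long run. When the system is a Markov decision process (MDP), this can be estimated by reweighting with the ratio $\omega=p_e/p_b$ of the two stationary state distributions (Liu et al., 2018; Liao et al., 2022).

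Mehrabi and Wager (2024) observed that $\omega$ is often unbounded when the state space is. They introduced *$\delta$-weak distributional overlap*, under which the tail of $\omega$ decays like $x^{-(1+\delta)}$. Given accurate nuisance estimates, their truncated doubly robust estimator has mean-squared error of order $1/T$ for $\delta>1$ and $T^{-2\delta/(1+\delta)}$ for $\delta<1$. They also proved that geometric mixing and policy overlap imply weak overlap.

Their long-run results rest on a further assumption: each step of the *target* chain contracts total variation by a fixed factor. This keeps the differential value function bounded. However, it fails for the $M/M/1$ queue that motivates weak overlap, because transitions from distant states have disjoint supports. Weaker versions still describe the long-run dynamics of a policy that was never deployed. The behavior chain, by contrast, is the one the experimenter runs.

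In this paper, we ask whether mixing can be transferred from the behavior chain to the target chain through overlap. Some *reverse* overlap is needed, meaning that transitions common in the experiment are not too rare under the target. We measure it by a second tail exponent $\kappa$ and show the following:

- Overlap in both directions implies polynomial mixing of the target chain, and we find the sharp exponent.
- Truncating and renormalizing the plug-in estimate of $\omega$ gives mean-squared error of order $1/T+(N/T)^{2\nu}$. Here $N\ge\log T$ bounds the effective number of transitions, which is of order $\log T$ for the $M/M/1$ queue.
- When $\nu>1/2$ and $N=o(T^{1-1/(2\nu)})$, the same estimator satisfies a central limit theorem with the efficient variance. Both $\omega$ and the value function may be unbounded.
- The rate is minimax in $T$ and $N$ jointly, up to a power of $\log N$. In particular, square-integrability of $\omega$ does not guarantee a $1/\sqrt T$ rate, and neither does boundedness.

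### 1.1 Related work

The closest work is Mehrabi and Wager (2024), whose framework we adopt. They allow general state spaces and take nuisance estimates as given. We work on countable state spaces and estimate everything from the trajectory. Their optimality result uses the lower bound of Hu and Wager (2023) for strongly regenerative MDPs, and our hard instances extend the Hu–Wager ladder.

Efficiency under bounded ratios is studied by Kallus and Uehara (2022) and Liao et al. (2022), and for finite-horizon tabular plug-in estimators by Yin and Wang (2020). Van der Laan and Kallus (2026) estimate occupancy ratios without completeness assumptions, mainly for discounted problems and under bounded or subexponential tail conditions. For average-reward policy learning, Zurek, Zamir and Chen (2025) show that covering the target's stationary distribution is not enough. Their guarantees depend on its bias span and hitting radius, neither of which is bounded over our class. Weight truncation itself is classical (e.g., Ionides, 2008).

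Our mixing theorem applies the method of weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu et al., 2022), with a change of measure in the spirit of Holley and Stroock (1987). The estimation results need a different tool. Perturbation bounds for stationary distributions usually assume geometric ergodicity (Mitrophanov, 2005; Rudolf and Schweizer, 2018) or entrywise control on a finite state space (Solan and Vieille, 2003; Thiede et al., 2015). Lemma B.2 assumes neither. It borrows from renormalized solutions (DiPerna and Lions, 1989) the idea of writing an equation for bounded functions of an unbounded density.

## 2 Long-run evaluation in MDPs

The state space $\mathcal S$ is countable, the action space is finite, and rewards lie in $[0,1]$. We observe $(S_t,A_t,R_t)$ for $0\le t<T$, together with $S_T$, where $T\ge2$. The first three assumptions restate Assumptions 1–5 of Mehrabi and Wager (2024).

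**Assumption 1 (stationary experiment).** Given the past, $A_t\sim\pi_b(\cdot\mid S_t)$. Given the past and $A_t$, the variables $R_t$ and $S_{t+1}$ are independent, with laws depending only on $(S_t,A_t)$. We write $r(s,a)$ for the mean reward and $P(s'\mid s,a)$ for the transition law. The state $S_0$ is drawn from a stationary distribution $p_b$, and states with $p_b(s)=0$ are discarded.

**Assumption 2 (policy overlap).** The target policy satisfies $\eta(s,a):=\pi_e(a\mid s)/\pi_b(a\mid s)\le C_\eta$.

**Assumption 3 (behavior mixing).** The maximal correlations $\rho_k$ between $(S_0,A_0,R_0)$ and $(S_k,A_k,R_k)$ satisfy $\sum_{k\ge1}\rho_k\le C_\rho$.

Let $K_b$ and $K$ be the state transition kernels under $\pi_b$ and $\pi_e$. We suppose that $K$ has a stationary distribution $p_e$, and we estimate
$$\theta=\sum_s p_e(s)r_e(s),\qquad r_e(s)=\sum_a\pi_e(a\mid s)r(s,a).$$
Define the ratios for states and for transitions,
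$$\omega(s)=\frac{p_e(s)}{p_b(s)},\qquad W(s,s')=\frac{p_e(s)K(s,s')}{p_b(s)K_b(s,s')}.$$
The symbols $\mathbb E_b$ and $\mathbb E_e$ average over a fresh stationary trajectory of either policy, with the data held fixed. A generic transition is $(S,A,R,S')$, and $\nabla f=f(S')-f(S)$.

**Assumption 4 ($\delta$-weak overlap).** For some $0<\delta<\infty$ and all $x>0$, we have $\mathbb P_b(\omega(S)\ge x)\le C_0x^{-(1+\delta)}$.

These four assumptions do not allow uniformly consistent estimation. Take two states with rewards $0$ and $1$. Let action 0 resample the state uniformly, and let action 1 switch it with probabilities much smaller than $1/T$. The value of always taking action 1 depends on the ratio of the two switching probabilities, which a fair-coin experiment does not reveal. We therefore add a condition in the other direction.

**Assumption 5 ($\kappa$-reverse overlap).** For some $0<\kappa\le\infty$ and all $x>0$, we have $\mathbb P_b(W(S,S')\le x)\le C_0x^\kappa$. For $\kappa=\infty$, this means that $W\ge1/C_0$ almost surely.

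This is weak overlap for single transitions, with the two policies exchanged. It forces $p_e>0$ everywhere. For example, take a lazy discrete-time $M/M/1$ queue whose load rises from $\varrho_b$ to $\varrho_e<1$. It has $\delta=\log(1/\varrho_e)/\log(\varrho_e/\varrho_b)$ and $\kappa=\infty$. Some reverse overlap also holds whenever policy overlap is two-sided.

**Proposition 2.1.** *Suppose that Assumptions 1–4 hold and that $K_b\le C'K$ entrywise, as is the case when $\pi_b\le C'\pi_e$. Then Assumption 5 holds, after enlarging $C_0$, with some $\kappa>0$ depending only on $C'$ and $C_\rho$.*

Throughout, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\delta,\kappa,C_0,C_\eta,C_\rho$. We set
$$\alpha=\frac{\delta}{1+\delta},\qquad \beta=\frac{\kappa}{1+\kappa},\qquad \nu=\alpha^2\beta,\qquad \gamma=\frac{\alpha\beta}{1-\alpha\beta},$$
with $\beta=1$ when $\kappa=\infty$. We will use the identities $(1-\alpha)\delta=\alpha$ and $(\alpha-\nu)\gamma=\nu$.

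### 2.1 Where the exponent comes from

Our arguments pass between the two chains through the following lemma. It is proved in Appendix A, along with Proposition 2.1.

**Lemma 2.2.** *Under Assumptions 1–5:*

*(i) $\mathbb P_e(\omega>x)\lesssim x^{-\delta}$, and $\mathbb E_eX\lesssim(\mathbb E_bX)^\alpha$ for every $X=X(S)\in[0,1]$.*

*(ii) $\mathbb E_bX\lesssim(\mathbb E_eX)^\beta$ for every $X=X(S,S')\in[0,1]$.*

*(iii) For some integer $1\le k_0\le2C_\rho+1$ and all bounded $f,g$,*
$$\mathrm{Var}_bf\vee\mathrm{Var}_bg\le\tfrac43\,\mathbb E_b\big(f(S_0)-g(S_{k_0})\big)^2.$$
*In particular, $\mathrm{Var}_bf\lesssim\mathbb E_b(\nabla f)^2$.*

Informally, suppose that the transitions too rare to be observed have behavior probability $h$. By (i), they may have target probability $h^\alpha$. Now consider a set of states that the target chain enters and leaves only at this rate. By (ii) and (iii), its behavior probability can be as large as $h^{\alpha\beta}$. By (i) again, its target probability can be as large as $h^{\alpha^2\beta}$. The unobserved transitions can change this last probability by a constant factor. Thus the error passes through three changes of measure, whereas under geometric target mixing it passes through one.

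## 3 The truncated plug-in estimator

Let $\hat p_b$ be the empirical distribution of $S_0,\dots,S_{T-1}$. Let $\hat P(\cdot\mid s,a)$ and $\hat r(s,a)$ be the empirical transition law and mean reward. At unvisited pairs, set $\hat P(\cdot\mid s,a)=\hat p_b$ and $\hat r(s,a)=0$. Define
$$\hat K(s,s')=\Big(1-\frac1T\Big)\sum_a\pi_e(a\mid s)\hat P(s'\mid s,a)+\frac{\hat p_b(s')}T,\qquad \hat r_e(s)=\sum_a\pi_e(a\mid s)\hat r(s,a).$$
The restart term ensures that $\hat K$ has a unique stationary distribution $\mu$, with $\mu\ge\hat p_b/T$. It is found by solving a linear system on the observed states. Given a truncation level $\tau>1$, the truncated plug-in estimator is
$$\hat\theta=\frac1T\sum_{t=0}^{T-1}\hat\omega(S_t)\hat r_e(S_t),\qquad \hat\omega(s)=\frac{c\,\mu(s)}{\hat p_b(s)}\wedge\tau, \tag{1}$$
where $c>0$ is the unique constant for which $T^{-1}\sum_t\hat\omega(S_t)=1$.

It matters that $c$ is computed with the truncation in place. If the exits from a small set of states have not been observed, then $\mu$ can put almost all of its mass there. The truncation limits the weight of that set, and $c$ restores the weight of the other states. The estimator does not use $\pi_b$.

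### 3.1 Guarantees for mean-squared error

Write $q(s,a)=p_b(s)\pi_b(a\mid s)$. The *effective number of transitions* is
$$N_T=\sum_{s,a,s'}\min\{1,\;Tq(s,a)P(s'\mid s,a)\}\in[1,T].$$
It is at most the number of possible triples $(s,a,s')$. For the $M/M/1$ queue, it grows like $\log T$.

**Theorem 3.1.** *Under Assumptions 1–5, let $N_T\le N\le T$, $h=N/T$ and $\varepsilon=\tau h^{\alpha\beta}+\tau^{-\delta}$. Then*
$$\mathbb E(\hat\theta-\theta)^2\lesssim\varepsilon^2+\begin{cases}1/T,&\nu\ne1/2,\\ (\log T)/T,&\nu=1/2.\end{cases}$$
*The choice $\tau=2h^{-\alpha\beta/(1+\delta)}$ gives $\varepsilon\asymp(N/T)^\nu$.*

*Proof.* We compare $\hat\theta-\theta$ with an oracle doubly robust score in which both the weight and the horizon are truncated. Put $\bar\tau=h^{\alpha-1}$, $L=\lceil h^{\nu-\alpha}\rceil$ and $\bar r=r_e-\theta$, and define
$$V_L=\sum_{k<L}K^k\bar r,\qquad D_L=R-r(S,A)+V_L(S')-PV_L(S,A),\qquad \phi_h=(\omega(S)\wedge\bar\tau)\,\eta(S,A)D_L.$$
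Let $M_T$ be the average of $\phi_h$ over the $T$ observed transitions. The next two lemmas are proved in Appendices C and D.

**Lemma 3.2.** *There are a constant $c_0>0$ and a random variable $Z\ge1$ with $\mathbb EZ^2\lesssim1$ such that $|\hat\theta-\theta-M_T|\lesssim Z\varepsilon$ whenever $Z\varepsilon\le c_0$.*

**Lemma 3.3.** *The second moment $\mathbb E_b\phi_h^2$ is $O(1)$ if $\nu>1/2$, $O(\log T)$ if $\nu=1/2$, and $O(h^{2\nu-1})$ if $\nu<1/2$.*

When $Z\varepsilon>c_0$, we have $|\hat\theta-\theta|\le1\le Z\varepsilon/c_0$. Hence $|\hat\theta-\theta|\lesssim|M_T|+Z\varepsilon$ always. The summands of $M_T$ are martingale differences, so $\mathbb EM_T^2=\mathbb E_b\phi_h^2/T$. Finally, comparing $\tau$ with $h^{-\alpha\beta/(1+\delta)}$ shows that $\varepsilon\ge h^\nu$. Therefore $h^{2\nu-1}/T\le h^{2\nu}\le\varepsilon^2$. ∎

### 3.2 Guarantees for asymptotic normality

When the first term in Theorem 3.1 is negligible, truncation has no first-order cost.

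**Theorem 3.4.** *Fix an MDP satisfying Assumptions 1–5 with $\nu>1/2$. Then $V_e=\sum_{k\ge0}K^k\bar r$ converges in $L^1(p_e)$. Put $Q_e=r-\theta+PV_e$ where $\pi_e>0$. If $N$ and $\tau$ are chosen so that $\varepsilon=o(T^{-1/2})$, then*
$$\sqrt T(\hat\theta-\theta)\Rightarrow\mathsf N(0,\Sigma^2),\qquad \Sigma^2=\mathbb E_b\Big[\omega^2\eta^2\big(R+V_e(S')-Q_e(S,A)-\theta\big)^2\Big]<\infty.$$
*Such a choice exists whenever $N_T=o(T^{1-1/(2\nu)})$.*

The expression $\Sigma^2$ is the efficiency bound of Liao et al. (2022).

*Proof.* We use one further lemma, also proved in Appendix D.

**Lemma 3.5.** *If $\nu>1/2$, then $V_L\to V_e$ in $L^1(p_e)$ as $L\to\infty$. Moreover, $\phi_h\to\phi:=\omega\eta\,(R+V_e(S')-Q_e(S,A)-\theta)$ in $L^2(\mathbb P_b)$ as $h\to0$.*

Since $h^\nu\le\varepsilon\to0$, Lemmas 3.2 and 3.5 and the orthogonality of martingale differences give
$$\sqrt T(\hat\theta-\theta)=\frac1{\sqrt T}\sum_{t<T}\phi(S_t,A_t,R_t,S_{t+1})+o_P(1).$$
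The summands are stationary, ergodic, square-integrable martingale differences. Normalized sums of such sequences converge to $\mathsf N(0,\mathbb E_b\phi^2)$ (Billingsley, 1961). ∎

## 4 Overlap-implied mixing

Two questions remain:

1. How slowly can the target chain mix under our assumptions?
2. Is the exponent $\nu$ a feature of the problem, or only of the estimator (1)?

The answer to the first is a converse to Theorem 4.1 of Mehrabi and Wager (2024). Its proof uses only Lemma 2.2, and the lemmas of Section 3 rely on it.

**Theorem 4.1.** *Under Assumptions 1–5, every $f:\mathcal S\to[0,1]$ satisfies*
$$\mathbb E_e\big|K^kf-\mathbb E_ef\big|\lesssim(1+k)^{-\gamma},\qquad k\ge0.$$

In particular, $p_e$ is unique, and $\theta$ is the long-run average reward from every initial state. For the second question, let $\mathcal R(T,N)$ be the minimax mean-squared error over all tasks that satisfy Assumptions 1–5 with given constants and have $N_T\le N$. The estimator may know both policies.

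**Theorem 4.2.** *Fix $\delta$ and $\kappa$. Let $C_\eta\ge2$ and $C_\rho\ge15$, and let $C_0$ be sufficiently large in terms of $\delta$ and $\kappa$. For all large $T$ and all $10\log T\le N\le T/(\log T)^{1+\delta}$,*
$$\frac1T+\frac{(N/T)^{2\nu}}{(\log N)^{2\alpha\beta}}\;\lesssim\;\mathcal R(T,N)\;\lesssim\;\frac1T+\Big(\frac NT\Big)^{2\nu}.$$
*For the same constants, the exponent $\gamma$ in Theorem 4.1 cannot be increased.*

For $N$ polylogarithmic in $T$ within this range, the minimax risk is therefore $O(1/T)$ exactly when
$$\Big(1+\frac1\delta\Big)^2\Big(1+\frac1\kappa\Big)<2.$$
For $\kappa=\infty$, this reads $\delta>1+\sqrt2$. Below that threshold, the minimax exponent is $2\delta^2/(1+\delta)^2$, compared with $\min\{1,2\delta/(1+\delta)\}$ in Mehrabi and Wager (2024). There is no conflict with their results, because our hard instances do not satisfy their target mixing assumption with any fixed constant.

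Reverse overlap matters even for bounded $\omega$. In that case Assumption 4 holds for every $\delta$, so $\kappa>1$ gives the $1/T$ rate for polylogarithmic $N$. For $\kappa<1$, it is out of reach even with two states, as we show at the end of Section 4.2.

### 4.1 Proof of Theorem 4.1

Let $f_j=K^jf$ and $v_j=\mathrm{Var}_ef_j$. Since $f_{j+1}(S)=\mathbb E_e[f_j(S')\mid S]$,
$$v_j-v_{j+1}=\mathbb E_e\big(f_j(S')-f_{j+1}(S)\big)^2.$$
Along a trajectory of the *behavior* chain, write
$$f_j(S_{k_0})-f_{j+k_0}(S_0)=\sum_{i<k_0}\big[f_{j+i}(S_{k_0-i})-f_{j+i+1}(S_{k_0-i-1})\big].$$
Apply Lemma 2.2(iii) to the left side, and Lemma 2.2(ii) to the square of each summand. This gives $\mathrm{Var}_bf_j\lesssim(v_j-v_{j+k_0})^\beta$. Part (i) then gives
$$v_j\le\mathbb E_e(f_j-\mathbb E_bf_j)^2\lesssim(v_j-v_{j+k_0})^{\alpha\beta}.$$
Thus $v_j-v_{j+k_0}\ge c\,v_j^{1+1/\gamma}$ for a constant $c>0$. Unless $v_{j+k_0}=0$, convexity yields $v_{j+k_0}^{-1/\gamma}\ge v_j^{-1/\gamma}+c/\gamma$. Hence $v_j\lesssim(1+j)^{-\gamma}$.

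Lemma 2.2 is symmetric under time reversal. The same argument therefore applies to the adjoint kernel $K^*g(s')=\mathbb E_e[g(S)\mid S'=s']$. Take $g=\mathbf 1\{K^kf>\mathbb E_ef\}$ and $j=\lfloor k/2\rfloor$. By Cauchy–Schwarz,
$$\mathbb E_e|K^kf-\mathbb E_ef|=2\,\mathrm{Cov}_e\big((K^*)^jg,\;K^{k-j}f\big)\lesssim(1+k)^{-\gamma}.\qquad∎$$

### 4.2 Proof of Theorem 4.2

The upper bound follows from Theorem 3.1, since $N\ge\log T$. The lower bound $1/T$ holds already for one state with Bernoulli rewards. For the other term, we build an MDP from three parts. A ladder magnifies rare transitions, a maze hides where they lead, and a trap magnifies their effect on the value.

**Construction.** The behavior policy flips a fair coin between actions 0 and 1. The target always takes action 1. Set
$$\ell=\lceil4\log N\rceil,\qquad n=\Big\lfloor\frac N{24\ell}\Big\rfloor,\qquad u=\frac{n\ell}{20T}\asymp\frac NT,\qquad \lambda=2^{-\delta}.$$
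Let $m$ be the least integer with $(\lambda/2)^m\le u$, and put $y=\lambda^m/\ell\asymp u^\alpha/\ell$. The upper limit on $N$ ensures that $u\lesssim y$ and $y\to0$.

The states are:

- a *ladder* $0,1,\dots,m$;
- a *maze* of states $(j,i,v)$, with lane $1\le j\le n$, position $1\le i\le\ell$ and sign $v=\pm1$;
- a *trap* $\star$.

The reward is $\mathbf 1\{S=\star\}$. The only unknowns are signs $\zeta_{ji}=\pm1$. The transitions are given below, and all remaining probability goes to state $0$. We identify $(j,\ell+1,+1)$ with $\star$ and $(j,\ell+1,-1)$ with $0$.

| From | Action 1 | Action 0 |
|---|---|---|
| $0$ | $1$ w.p. $\lambda$; uniform maze state w.p. $u$; $\star$ w.p. $y$ | uniform maze state w.p. $u$; $\star$ w.p. $y^\beta$ |
| $0<i<m$ | $i+1$ w.p. $\lambda$ | to $0$ |
| $m$ | each $(j,1,v)$ w.p. $(3+v)/(6n\ell)$ | to $0$ |
| $(j,i,v)$ | $(j,i+1,v\zeta_{ji})$ w.p. $1-1/\ell$ | to $0$ |
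| $\star$ | $\star$ w.p. $1-y^{1-\alpha\beta}$ | to $0$ |

**Checking the assumptions.** There are at most $12n\ell+3m+7$ possible triples. This is at most $N$ for large $T$, because $m\le1+\log_2(20T)$. Clearly $\eta\le2$.

Under the behavior policy, every state moves to $0$ with probability at least $1/4$. Hence the operator $f\mapsto K_b^kf-\mathbb E_bf$ has norm at most $2(3/4)^k$ on $L^\infty$, and at most $2$ on $L^1(p_b)$. Interpolation gives $\rho_k\le2(3/4)^{(k-1)/2}$, so $\sum_k\rho_k\le15$.

Stationary probabilities are proportional to expected visit counts during an excursion from $0$. These counts have the following orders.

| | Ladder state $i$ | Each maze state | Trap |
|---|---|---|---|
| Behavior | $(\lambda/2)^i$ | $1/T$ | $y^\beta$ |
| Target | $\lambda^i$ | $y/n$ | $y^{\alpha\beta}$ |
| Ratio | $2^i$ | $2^m$ | $y^{-\beta/(1+\delta)}$ |

To verify the maze column, note that each maze state is entered directly from $0$ with probability $1/(40T)$. Under the behavior policy, entries from $m$ add $O(1/T)$, and each step along a lane at least halves the count. Under the target, entries from $m$ contribute order $y/n$. Direct entries accumulate to at most $\ell/(40T)=u/(2n)\lesssim y/n$.

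For the trap column, a behavior excursion enters $\star$ with probability of order $y^\beta$ and stays for at most two steps on average. A target excursion enters with probability of order $y$ and stays for $y^{\alpha\beta-1}$ steps on average.

Both expected excursion lengths are of order one, so the table also gives $p_b$, $p_e$ and $\omega$. The maze has total behavior probability of order $u\asymp2^{-(1+\delta)m}$. Assumption 4 follows, and $\omega\gtrsim1$ everywhere.

For Assumption 5, we have $W\gtrsim1$ on all but two transitions:

- transitions produced only by action 1 have $W=2\omega$;
- transitions from $0$ to the maze have $W=\omega(0)$;
- transitions from the ladder to $0$ have $K\gtrsim1$;
- transitions from the maze to $0$ have $W\gtrsim2^m/\ell\asymp y/u\gtrsim1$.

The two remaining transitions are $0\to\star$ and $\star\to0$. Each has behavior probability of order $y^\beta$ and $W\asymp y^{1-\beta}$. This proves Assumption 5, since $(1-\beta)\kappa=\beta$ for finite $\kappa$, and $W\asymp1$ for $\kappa=\infty$.

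**Separating the values.** Under the prior $\Pi_\pm$, draw $\zeta$ uniformly subject to $\prod_i\zeta_{ji}=\pm1$ in every lane. Consider a target excursion. Its expected time $A\asymp1$ outside the trap does not depend on $\zeta$. It reaches the trap through state $m$ with probability
$$y\,(1-1/\ell)^\ell\,\big(\tfrac12\pm\tfrac16\big).$$
The other routes to the trap have total probability of order $y$. That probability does not depend on $\zeta$, because direct entries to the maze have a uniform sign. The expected times $B_\pm$ in the trap therefore satisfy $B_+-B_-\asymp B_\pm\asymp y^{\alpha\beta}$. The value equals $\theta_\pm=B_\pm/(A+B_\pm)$ throughout the support of $\Pi_\pm$, and
$$\theta_+-\theta_-\asymp y^{\alpha\beta}\asymp(N/T)^\nu(\log N)^{-\alpha\beta}. \tag{2}$$

**Indistinguishability.** Every instance has $p_b(0)\ge1/4$, so conditioning on $S_0=0$ costs at most a factor 4 in risk. The data then lie within $T$ independent excursions. Each enters a given lane with probability at most $2u/n=\ell/(10T)$. Once there, it takes action 1 at most $G$ times, where $\mathbb P(G\ge i)=2^{-i}$ and $\mathbb E(3/2)^G=2$. By Markov's inequality, the probability that action 1 is taken at least $\ell$ times in that lane is at most
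$$\big(1+\ell/(10T)\big)^T(2/3)^\ell\le(3/4)^\ell\le1/N.$$
So with probability at least $1/2$, action 1 is taken fewer than $\ell$ times in every lane.

The likelihood of any such trajectory involves at most $\ell-1$ signs per lane. Those signs are independent and uniform under both priors. The two mixture laws therefore agree on this event, and the Bayes risk is at least a constant times $(\theta_+-\theta_-)^2$. Now (2) gives the lower bound.

**Sharpness of $\gamma$.** Take $f=\mathbf 1_{\{\star\}}$ and $k=\lfloor y^{\alpha\beta-1}/2\rfloor$, which tends to infinity. Then $K^kf(\star)\ge1/2$, while $\mathbb E_ef\to0$. Hence $\mathbb E_e|K^kf-\mathbb E_ef|\gtrsim y^{\alpha\beta}\asymp k^{-\gamma}$. ∎

For the claim about bounded $\omega$, let $\kappa<1$, keep only the states $0$ and $\star$, and put $y=1/T$. Action 0 enters the trap with probability $y^\beta$ and always leaves it. Action 1 enters with probability either $y$ or $2y$, and leaves with probability $y^{1-\beta}$. Both models have $\omega\asymp1$ and satisfy Assumptions 3 and 5 as above. Their trajectory laws have Kullback–Leibler divergence $O(1)$, and their values differ by order $T^{-\beta}$. Le Cam's two-point method gives risk at least of order $T^{-2\beta}\gg1/T$.

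## 5 Choice of truncation level

The optimal level in Theorem 3.1 depends on $\delta$, $\kappa$ and a bound $N$ on $N_T$. It is lower than the level $T^{1/(1+\delta)}$ that Mehrabi and Wager (2024) use for $\delta\le1$, because it must also control sets whose exits were not observed.

The theorem covers other levels as well. If $N_T=T^{o(1)}$, then $\tau=T^z$ is consistent for every $0<z<\alpha\beta$. The central limit theorem holds whenever
$$\frac1{2\delta}<z<\alpha\beta-\frac12,$$
and this interval is nonempty exactly when $\nu>1/2$. In the same setting, $\tau=\log T$ is consistent without knowledge of either exponent. We do not prove that a data-driven level attains the minimax rate, and we leave open the logarithmic gap in Theorem 4.2.

## A Background results

### A.1 Proof of Lemma 2.2

For (i),
$$\mathbb P_e(\omega>x)=x\,\mathbb P_b(\omega>x)+\int_x^\infty\mathbb P_b(\omega>t)\,dt\lesssim x^{-\delta}.$$
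Thus $\mathbb E_eX\le x\,\mathbb E_bX+O(x^{-\delta})$, and we optimize over $x$.

For (ii), optimize $\mathbb E_bX\le x^{-1}\mathbb E_eX+C_0x^\kappa$. The case $\kappa=\infty$ is immediate.

For (iii), some $k_0\le2C_\rho+1$ has $\rho_{k_0}\le1/2$. If $\sigma_f,\sigma_g$ are the two standard deviations, then
$$\mathbb E_b\big(f(S_0)-g(S_{k_0})\big)^2\ge\sigma_f^2+\sigma_g^2-\sigma_f\sigma_g\ge\tfrac34(\sigma_f\vee\sigma_g)^2.$$
The last claim follows by taking $g=f$ and telescoping. Parts (i) and (iii) do not use Assumption 5. ∎

### A.2 Proof of Proposition 2.1

We may take $C'>1$. Let $G=\{\omega\ge1/2\}$ and $B=\{\omega\le x\}$. Since $p_e(G)\ge1/2$, Lemma 2.2(i) gives $p_b(G)\ge c$ for a constant $c>0$. For $j=ik_0$, the maximal correlation of $S_0$ and $S_j$ is at most $2^{-i}$. Therefore
$$x\,p_b(B)\ge p_eK^j(B)\ge\frac{\mathbb P_b(S_0\in G,\,S_j\in B)}{2C'^j}\ge\frac{c\,p_b(B)-2^{-i}\sqrt{p_b(B)}}{2C'^j}.$$
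If $4xC'^j\le c$, this gives $p_b(B)\le4^{1-i}/c^2$. For $x\le c/4$, the largest such $i$ yields $p_b(B)\le16c^{-2}(4x/c)^\kappa$, with $\kappa=\log4/(k_0\log C')$. For larger $x$, this bound is trivial. Finally, $W\ge\omega/C'$. ∎

## B Technical lemmas

### B.1 Sampling error

Let $\hat q$ be the empirical distribution of state–action pairs. Define
$$H^2=\sum_{s,a}\big(\sqrt{\hat q}-\sqrt q\big)^2,\qquad d(s,a)^2=\sum_{s'}\big(\sqrt{\hat P}-\sqrt P\big)^2+(\hat r-r)^2\le3,$$
$$Z=1+\frac1h\Big(H^2+\sum_{s,a}q\,d^2\Big).$$

**Lemma B.1.** $\mathbb EZ^2\lesssim1$.

*Proof.* The process $O_t=(S_t,A_t,R_t,S_{t+1})$ is a stationary Markov chain. Let $\Gamma$ be its transition operator. Its maximal correlations satisfy $\bar\rho_k\le\rho_{k-1}$ for $k\ge2$, so they are summable.

Let $F(O_t)\in[0,1]$ have mean $m$ and sample mean $\hat m$, and put $X=F-m$. A fourth mixed moment of $X$, with successive time gaps $i,j,k\ge0$, equals
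$$\big\langle X,\Gamma^i\big(X\,\Gamma^j(X\,\Gamma^kX)\big)\big\rangle.$$
Splitting $X\Gamma^kX$ into its mean and its centered part bounds this in absolute value by $\bar\rho_i\bar\rho_km^2+\bar\rho_i\bar\rho_j\bar\rho_km$. Summing over time indices gives
$$\mathbb E(\hat m-m)^4\lesssim m^2/T^2+m/T^3. \tag{3}$$

Now take functions $F_z\ge0$ with $\sum_zF_z\le1$, whose means satisfy $\sum_z(m_z\wedge T^{-1})\le h$. We claim that $\sum_z(\sqrt{\hat m_z}-\sqrt{m_z})^2$ has $L^2$ norm $O(h)$.

At most $hT$ indices have $m_z\ge1/T$. Each contributes at most $(\hat m_z-m_z)^2/m_z$, which has norm $O(1/T)$ by (3). The remaining indices contribute at most $\hat m+m$, where $F$ is the sum of their functions and $m\le h$. This has norm $O(h)$ by (3), since $h\ge1/T$. The claim follows.

Apply the claim to three families: the indicators of triples $(s,a,s')$, the indicators of pairs $(s,a)$, and the indicators of pairs multiplied by $R$. Then use
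$$\sqrt q\,\big\|\sqrt{\hat P}-\sqrt P\big\|_2\le\big\|\sqrt{\hat q\hat P}-\sqrt{qP}\big\|_2+\big|\sqrt{\hat q}-\sqrt q\big|,$$
the same inequality for $\hat r$ and $r$, and $|\hat r-r|\le2|\sqrt{\hat r}-\sqrt r|$. These hold at unvisited pairs too. ∎

### B.2 Perturbation of invariant measures

The next lemma holds for any two Markov kernels $K,\hat K$, and its constants are absolute.

**Lemma B.2.** *Let $p_e>0$ be stationary for $K$, and let $\tilde\mu$ be any finite invariant measure of $\hat K$. Put*
$$\xi=\frac{\tilde\mu-p_e}{\tilde\mu+p_e},\qquad \Delta=\sum_{s,s'}p_e(s)\frac{(\hat K-K)^2}{\hat K+K}(s,s'),$$
*with $0/0=0$. Then $\mathbb E_e(\nabla\xi)^2\le16\Delta$. Moreover, for bounded $\psi$ and $j\in\{1,2\}$,*
$$\mathbb E_e\big[\xi^j(I-K)\psi\big]=\frac j2\,\mathbb E_e\big[\xi^{j-1}(1-\xi^2)(\hat K-K)\psi\big]+O(\|\psi\|_\infty\Delta). \tag{4}$$

*Proof.* Let $\bar p=\tilde\mu+p_e$ and $f=\tilde\mu/\bar p=(1+\xi)/2$. Define a measure $J$ on pairs of states, and a function $g\in[0,1]$ on its support, by
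$$J(s,s')=\tilde\mu(s)\hat K(s,s')+p_e(s)K(s,s'),\qquad g(s,s')=\frac{\tilde\mu(s)\hat K(s,s')}{J(s,s')}.$$
With $f$ and $\bar p$ evaluated at $s$, direct calculation gives
$$J=\bar p\,\big[K+f(\hat K-K)\big],\qquad (g-f)J=\bar p\,f(1-f)(\hat K-K). \tag{5}$$
Since $J\ge\bar pf(1-f)(K+\hat K)$ and $\bar p(1-f)=p_e$, it follows that $\int(g-f(s))^2dJ\le\Delta$.

By invariance, both marginals of $J$ equal $\bar p$, and both marginals of $gJ$ equal $\tilde\mu$. So $f(s)$ is the conditional mean of $g$ given $s$, and $f(s')$ is its conditional mean given $s'$. Consequently,
$$\int(g-f(s'))^2dJ=\int g^2dJ-\int f^2d\bar p=\int(g-f(s))^2dJ\le\Delta.$$
The first claim follows from the triangle inequality and $J\ge p_eK$.

Let $G(t)=(1-t)(2t-1)^j$. Expand $G(g)$ around $f(s)$ in $\int G(g)\psi(s)\,dJ$, and around $f(s')$ in $\int G(g)\psi(s')\,dJ$. The linear terms vanish by the conditional mean property. Both integrals therefore equal $\int G(f)\psi\,d\bar p+O(\|\psi\|_\infty\Delta)$. Subtracting them and expanding once more around $f=f(s)$ gives
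$$\int\big[G(f)+G'(f)(g-f)\big]\big(\psi(s')-\psi(s)\big)\,dJ=O(\|\psi\|_\infty\Delta).$$
By (5), the left side equals
$$\sum_s\bar p\,\Big\{G(f)(K-I)\psi+f\big[G(f)+(1-f)G'(f)\big](\hat K-K)\psi\Big\}.$$
Here $\bar p\,G(f)=p_e\xi^j$ and $\bar pf\,[G+(1-f)G']=\tfrac j2\,p_e\,\xi^{j-1}(1-\xi^2)$. This proves (4). ∎

## C Proof of Lemma 3.2

Take $Z$ from Lemma B.1, and suppose that $Z\varepsilon\le c_0$ for a small constant $c_0$. Recall that $h\le h^\alpha\le h^\nu\le\varepsilon$.

The function $(v-w)^2/(v+w)$ is jointly convex and is at most $2(\sqrt v-\sqrt w)^2$. Hence
$$\sum_{s'}\frac{(\hat K-K)^2}{\hat K+K}(s,s')\le\frac2T+2\sum_a\pi_e(a\mid s)\,d(s,a)^2.$$
The left side is also at most 2. By policy overlap, its mean under $p_b$ is $O(Zh)$, and the same holds for $(\hat r_e-r_e)^2$. Lemma 2.2(i) gives
$$\Delta+\mathbb E_e(\hat r_e-r_e)^2\lesssim\bar\Delta:=Zh^\alpha,\qquad\text{where }L\bar\Delta\asymp Zh^\nu. \tag{6}$$

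**Step 1: Rescaling $\mu$.** We have $p_b(\mu=0)\le p_b(\hat p_b=0)\le H^2<1/2$. As $t$ increases from $0$ to $\infty$, the mean of $(t\mu-p_e)/(t\mu+p_e)$ under $p_b$ thus moves continuously from $-1$ to a positive limit. Choose $\tilde\mu=t\mu$ so that $\mathbb E_b\xi=0$. Lemmas 2.2 and B.2 give
$$\mathbb E_b\xi^2\lesssim\mathbb E_b(\nabla\xi)^2\lesssim\Delta^\beta\lesssim Zh^{\alpha\beta},\qquad \mathbb E_e\xi^2\lesssim Zh^\nu. \tag{7}$$

**Step 2: The effect of truncation.** For $\lambda\in[1/2,2]$, let $p_\lambda=\lambda\tilde\mu\wedge\tau\hat p_b$. We claim that
$$\big\|p_\lambda-\lambda(1+2\xi)p_e\big\|_1\lesssim Z\varepsilon. \tag{8}$$
Let $B=\{\tilde\mu>2p_e\}=\{\xi>1/3\}$. The states in $B$ contribute at most $\tau\hat p_b(B)+6p_e(B)$. This is $O(Z\varepsilon)$ by (7) and the inequality $\hat p_b(B)\le2p_b(B)+2H^2$.

Outside $B$, we have $|\tilde\mu/p_e-1-2\xi|=2\xi^2/(1-\xi)\le3\xi^2$, which (7) controls. It remains to bound the mass removed there by truncation. Since $\hat p_b\ge p_b/2-(\sqrt{\hat p_b}-\sqrt{p_b})^2$, that mass is at most
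$$\sum_s(4p_e-\tau\hat p_b)_+\le4\,\mathbb P_e(\omega>\tau/8)+\tau H^2\lesssim Z\varepsilon.$$
This proves (8).

By (7) and (8), the total mass of $p_\lambda$ is $\lambda+O(\sqrt{Z\varepsilon})$. For small $c_0$, it follows that $\hat\omega\hat p_b=p_\lambda$ for some $\lambda$ with $|\lambda-1|\lesssim\sqrt{Z\varepsilon}$. Integrate $\hat r_e-\theta=\bar r+(\hat r_e-r_e)$ against this measure. Using $\mathbb E_e\bar r=0$, (6)–(8) and Cauchy–Schwarz, we obtain
$$\hat\theta-\theta=2\,\mathbb E_e[\xi\bar r]+\mathbb E_e[\hat r_e-r_e]+O(Z\varepsilon). \tag{9}$$

**Step 3: Linearization.** Write $V=V_L$, so that $\|V\|_\infty\le L$ and $(I-K)V=\bar r-K^L\bar r$. Theorem 4.1 gives $\mathbb E_e|K^L\bar r|\lesssim L^{-\gamma}\le h^\nu$. Applying (4) with $j=1$ and $\psi=V$ yields
$$2\,\mathbb E_e[\xi\bar r]=\mathbb E_e[(\hat K-K)V]+O(X+L\bar\Delta), \tag{10}$$
where
$$X=\sum_{s,s'}p_e(s)\,|\xi(s)|\,|\hat K-K|(s,s')\,|V(s')-V(s)|.$$

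We show that $X\lesssim L\bar\Delta$. Put $Y=\mathbb E_e[\xi(S)^2(\nabla V)^2]$. Considering the cases $\hat K\le3K$ and $\hat K>3K$ shows that
$$\hat K+K\le4K+4\frac{(\hat K-K)^2}{\hat K+K}.$$
Cauchy–Schwarz therefore gives $X^2\lesssim\bar\Delta\,(Y+L^2\bar\Delta)$. On the other hand, expanding the square in $Y$ gives
$$Y=2\,\mathbb E_e\big[\xi^2\,V\,(I-K)V\big]-\mathbb E_e\big[\xi^2(I-K)(V^2)\big].$$
The first term is at most $4L\,\mathbb E_e\xi^2\lesssim L^2\bar\Delta$, by (6) and (7). The second is $O(LX+L^2\bar\Delta)$, by (4) with $j=2$ and $\psi=V^2$, since $|\nabla(V^2)|\le2L|\nabla V|$. Thus $X^2\lesssim L\bar\Delta X+(L\bar\Delta)^2$, and so $X\lesssim L\bar\Delta$.

**Step 4: The martingale term.** Let $w(s,a)=(\hat P-P)V(s,a)+(\hat r-r)(s,a)$, so that $|w|\le3Ld$. Then
$$\mathbb E_e\big[(\hat K-K)V+\hat r_e-r_e\big]=\sum_{s,a}\omega\,\eta\,q\,w+O(L/T).$$
Replacing $\omega$ by $\omega\wedge\bar\tau$ changes the sum by $O(L\bar\tau^{-\delta})=O(Lh^\alpha)$. Next, $|q-\hat q|\le2\sqrt q\,|\sqrt q-\sqrt{\hat q}|+(\sqrt q-\sqrt{\hat q})^2$, so Cauchy–Schwarz gives $\sum|q-\hat q|\,d\lesssim Zh$. Replacing $q$ by $\hat q$ therefore changes the sum by $O(\bar\tau LZh)=O(L\bar\Delta)$.

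The resulting sum $\sum(\omega\wedge\bar\tau)\,\eta\,\hat q\,w$ is exactly $M_T$. Combining this with (9), (10) and $L\bar\Delta\lesssim Z\varepsilon$ proves the lemma. ∎

## D Proofs of Lemmas 3.3 and 3.5

We first bound the increments of $V_L$. Let $p\ge2$. For numbers $x_k\in[0,1]$, telescoping over partial sums gives
$$\Big(\sum_{k<L}x_k\Big)^{p-1}\le(p-1)\sum_{k<L}(k+1)^{p-2}x_k.$$
With $x_k=|K^k\bar r|$, Theorem 4.1 then yields $\mathbb E_e|V_L|^{p-1}\lesssim\sum_{k=1}^Lk^{p-2-\gamma}$.

Uniform convexity of $|\cdot|^p$ gives a constant $c_p>0$ with
$$c_p|v-u|^p\le|v|^p-|u|^p-p|u|^{p-2}u\,(v-u).$$
Set $u=V_L(S)$ and $v=V_L(S')$, and take expectations under the target. The first two terms on the right cancel by stationarity. Since $|(I-K)V_L|\le2$,
$$\mathbb E_e|\nabla V_L|^p\lesssim\mathbb E_e|V_L|^{p-1}\lesssim\sum_{k=1}^Lk^{p-2-\gamma}, \tag{11}$$
with constants that also depend on $p$. The final bound in (11) holds for $\mathbb E_e|D_L|^p$ too, because $D_L=R-r+\nabla V_L-\mathbb E_e[\nabla V_L\mid S,A]$.

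Now put
$$\vartheta=\frac1\delta+\frac2{1+\gamma}=1+\frac{1-2\nu}\alpha,\qquad m=\vartheta\delta,\qquad p=\vartheta(1+\gamma).$$
Then $1/m+2/p=1$. Policy overlap and Hölder's inequality give
$$\mathbb E_b\phi_h^2\le C_\eta\,\mathbb E_e\big[(\omega\wedge\bar\tau)D_L^2\big]\le C_\eta\big(\mathbb E_e(\omega\wedge\bar\tau)^m\big)^{1/m}\big(\mathbb E_e|D_L|^p\big)^{2/p}. \tag{12}$$
By Lemma 2.2(i), $\mathbb E_e(\omega\wedge\bar\tau)^m\lesssim1+\int_1^{\bar\tau}t^{m-1-\delta}dt$. There are three cases.

- If $\nu>1/2$, then $m<\delta$ and $p<1+\gamma$. Both moments in (12) are bounded.
- If $\nu=1/2$, then $m=\delta$ and $p=1+\gamma$. Both moments are $O(\log T)$, and so is (12).
- If $\nu<1/2$, the moments are $O(\bar\tau^{m-\delta})=O(\bar\tau^mh^\alpha)$ and $O(L^{p-1-\gamma})=O(L^ph^\alpha)$. Then (12) is $O(\bar\tau L^2h^\alpha)=O(h^{2\nu-1})$.

This proves Lemma 3.3.

For Lemma 3.5, we have $2<p<1+\gamma$. Hence $\gamma>1$, and $V_L\to V_e$ in $L^1(p_e)$ by Theorem 4.1. Applying (11) with an exponent strictly between $p$ and $1+\gamma$ shows that $|\nabla V_L|^p$ is uniformly integrable. So $\nabla V_L\to\nabla V_e$ in $L^p(\mathbb P_e)$, and
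$$D_L\to D:=R+V_e(S')-Q_e(S,A)-\theta\quad\text{in }L^p(\mathbb P_e).$$
Since $\mathbb E_e\omega^m<\infty$, the argument for (12) shows that $\omega\eta D\in L^2(\mathbb P_b)$, and that $\omega\eta(D_L-D)\to0$ in that space. As $h\to0$, both $L$ and $\bar\tau$ tend to infinity. Dominated convergence removes the truncation of $\omega$. ∎
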